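\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\EP}{E_{\Pi}}
\begin{document}

\title{Minimax Posterior Contraction and Variable Selection for Bayesian Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian empirical likelihood builds a posterior distribution from moment conditions alone. Cheng and Zhao (2022) gave the contraction rate $(p/n)^{1/2-\delta}$ for this posterior when the dimension $p$ grows more slowly than $n^{1/2}$. In this paper, we show that the posterior of a mean vector attains the minimax rate $(p/n)^{1/2}$ for every $p<n$, assuming only a bounded covariance matrix. The result covers the flat prior and suitably tuned LASSO and SCAD priors. With $k>4$ moments, thresholding selects the correct variables once the signals dominate $(\log p/n)^{1/2}+(p/n)^{1-1/k}$, and this order is sharp. Both results follow from an exact identity for the posterior. For priors that satisfy only a prior mass condition, we find the sharp rate, which can be slower. For linear regression with $p=o(n)$, we obtain the minimax rate for bounded errors, and nearly that rate for sub-Gaussian errors.
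\end{abstract}

\section{Introduction}

Empirical likelihood (EL) (Owen, 1988; 1990) provides likelihood inference for a parameter defined by estimating equations, without a parametric model for the data. When the dimension $p$ is fixed, it shares the main properties of a parametric likelihood, including Wilks' theorem.

When $p$ grows with the sample size $n$, the theory has mostly relied on Taylor expansions of the log EL ratio, which restrict the dimension. Hjort et al.\ (2009) obtained a normal limit for this statistic when $p=o(n^{1/3})$, and Chen et al.\ (2009) allowed rates approaching $n^{1/2}$. Tang and Leng (2010) studied variable selection by penalized EL with diverging $p$. Very recently, Shen and Xu (2026) extended the normal limit to $p=o\{(n/\log n)^{2/3}\}$ for sub-Gaussian estimating functions. Larger dimensions have been handled by altering the likelihood (Lahiri and Mukhopadhyay, 2012; Chang et al., 2018). One reason is that, if $p/n\to c>1/2$, the EL of a sample from a symmetric density vanishes at the true mean with probability tending to $1$ (Wendel, 1962; Tsao, 2004).

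Lazar (2003) studied the use of EL in Bayes' formula, now called Bayesian empirical likelihood (BEL). Its fixed-dimensional theory includes Yang and He (2012) and Zhong and Ghosh (2016). Xi et al.\ (2016) combined it with spike and slab priors, and Bedoui and Lazar (2020) with ridge and LASSO priors. In high dimensions, Tang and Yang (2022) treated sparse parameters with a penalized exponentially tilted likelihood. Chang et al.\ (2024) penalized the Lagrange multiplier to handle many moment conditions for a parameter of fixed dimension.

For the unaltered EL with growing $p$, the closest work we know is Cheng and Zhao (2022). Under a prior mass condition, they state that the posterior of a mean vector, or of regression coefficients, contracts at the rate $e_n=(p/n)^{1/2-\delta}$ with $\delta>0$, provided that
\begin{equation}\label{eq:CZ}
p^{1/2}(n/p)^{1/(4k)}e_n\to0 .
\end{equation}
Here $k$ indexes a moment condition, and (\ref{eq:CZ}) forces $p=o(n^{1/2})$. They deduce that thresholding selects the correct variables when the non-zero elements exceed a multiple of $e_n$.

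In this paper, we improve the rate, the range of dimensions and the signal condition.
\begin{enumerate}
\item For the mean vector and priors with a Lipschitz log density, we prove a finite-sample bound that gives the minimax rate $(p/n)^{1/2}$ for all $p<n$ under second moments. It applies even when the EL is zero at the truth.
\item We reduce the signal strength needed for selection from $e_n$ to the order $(\log p/n)^{1/2}+(p/n)^{1-1/k}$. The second term is a bias of the posterior, and we show that it is attained.
\item For arbitrary priors, we determine the rate that a prior mass condition guarantees. For Gaussian data it is sharp, and consistency can fail when $p\ge n^{2/3}$. Some regularity of the prior is therefore needed in item 1.
\item For linear regression, we extend the range to $p=o(n)$ and obtain the minimax rate when the errors are bounded.
\end{enumerate}
The first two results use no expansion of the likelihood. They come from an integration by parts formula, in the spirit of Stein's method, that relates the EL weights to leverage scores. Such scores are familiar in the geometry of logarithmic barriers (Vaidya, 1996; Lee and Vempala, 2018). We have not seen them used for BEL.

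Section 2 defines the posteriors and priors. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

\section{BEL for variable selection}

The observations are i.i.d., and their dimension, their law and the prior may depend on $n$. For estimating functions $g_i(\theta)\in\mathbb R^p$, the EL ratio is
\[
R(\theta)=\max\Big\{\prod_{i=1}^n nw_i:\ w_i\ge0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_ig_i(\theta)=0\Big\},
\]
with $R(\theta)=0$ if no weights are feasible. Put $\ell=-\log R\ge0$. A prior $\Pi$ gives the posterior $\Pi(d\theta\mid\text{data})\propto R(\theta)\Pi(d\theta)$, and $\EP$ denotes the posterior expectation. We write $\|\cdot\|$ for the Euclidean and spectral norms.

\subsection{BEL for the mean vector $\mu$}

Let $E(x_i)=\mu_0$ and $g_i(\mu)=x_i-\mu$, and put $z_i=x_i-\mu_0$. Then $R>0$ exactly on the relative interior $\mathcal C$ of the convex hull of the data. Let $d$ be the dimension of $\mathcal C$. If $p<n$ and $x_i$ has a density, then $d=p$ almost surely.

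For a prior with density $\pi$, we define the posterior to have density proportional to $R\pi$ with respect to $d$-dimensional Lebesgue measure on $\mathcal C$. This is the usual posterior when $d=p$, and it remains defined for degenerate samples.

\subsection{BEL for linear models}

Let $y_i=x_i^T\beta_0+\epsilon_i$ with $E(x_i\epsilon_i)=0$, and let $g_i(\beta)=x_i(y_i-x_i^T\beta)$. Here we put $z_i=x_i\epsilon_i$ and $M=\max_i|\epsilon_i|$. In both models we write
\[
\Sigma=E(z_1z_1^T),\qquad \bar z=n^{-1}\sum_i z_i,\qquad \rho=\max_i\|z_i\| .
\]

\subsection{LASSO and SCAD priors}

We treat the two priors together, as the possibly improper densities
\begin{equation}\label{eq:prior}
\pi(\theta)=\exp\Big\{-\sum_{j=1}^pP(|\theta_j|)\Big\},\qquad P\ge0,\quad P(0)=0,\quad P\text{ is $\gamma$-Lipschitz}.
\end{equation}
The choice $P(t)=\gamma t$ gives the Laplace prior of BEL LASSO. The penalty of Fan and Li (2001) gives BEL SCAD.

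As in Cheng and Zhao (2022), variables are selected by thresholding posterior draws. Let $\mathcal A=\{j:\theta_{0,j}\ne0\}$. We call selection at the threshold $t_n$ \emph{consistent} if the posterior probability that $\{j:|\theta_j|>t_n\}=\mathcal A$ tends to $1$ in probability.

\section{Posterior consistency and variable selection consistency}

We say that the posterior \emph{contracts at the rate} $r_n$, which may be random, if $\Pi(\|\theta-\theta_0\|>A_nr_n\mid\text{data})\to0$ in probability for every $A_n\to\infty$. This includes the claim that the posterior exists with probability tending to $1$. The constants in the conditions below do not depend on $n$.

\subsection{Results for the mean vector}

\begin{description}
\item[Condition 1] $\|\Sigma\|\le U<\infty$.
\item[Condition 2] $\max_j\|z_{1j}\|_{L^k}\le K<\infty$ for some $k\in(4,\infty]$.
\end{description}
The first three theorems concern a prior density $\pi$ whose logarithm is Lipschitz on $\mathcal C$, with constant $G$. The flat prior has $G=0$, and (\ref{eq:prior}) has $G\le\gamma p^{1/2}$. Ridge and elastic net priors also have finite $G$, because $\mathcal C$ is bounded. Define
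\[
\Gamma(m)=\max\Big\{\Big\|\sum_i b_iz_i\Big\|:\ \|b\|_\infty\le1,\ \|b\|^2\le m\Big\},\qquad \Lambda=\frac{\Gamma(p)}{(np)^{1/2}} .
\]

\begin{theorem}[Posterior consistency]\label{thm:mean}
For every $n$, every $p$ and every sample with $4G\rho\le n$,
\begin{equation}\label{eq:main}
\big(\EP\|\mu-\bar x\|^2\big)^{1/2}\le 8\Lambda(p/n)^{1/2}+7\Lambda^2G/n .
\end{equation}
Under Condition 1, $E(\Lambda)\le3U^{1/2}$. Hence, if $\Pr(4G\rho\le n)\to1$, the posterior contracts at the rate $(p/n)^{1/2}+G/n$. For the flat prior,
\[
E\big(\EP\|\mu-\mu_0\|\big)\le25(Up/n)^{1/2}.
\]
\end{theorem}

The rate $(p/n)^{1/2}$ is minimax already for Gaussian data. The theorem needs no growth condition on $p$, no moments beyond the second and no lower bound on the eigenvalues of $\Sigma$.

The identity behind the proof has a simple special case. Under the flat prior,
\begin{equation}\label{eq:postmean}
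\EP(\mu)=\frac1{n+d+1}\sum_{i=1}^n\{1+\EP(h_i)\}x_i,\qquad 0\le h_i\le1,\quad\sum_ih_i=d+1,
\end{equation}
where the $h_i$ are weighted leverage scores. Thus the posterior mean adds $d+1$ pseudo-observations to the sample, at most one at each data point. Their effect on a single coordinate determines the signal strength needed for selection.

\begin{theorem}[Variable selection consistency]\label{thm:select}
Let
\[
r_n=\{\log(2p)/n\}^{1/2}+(p/n)^{1-1/k}.
\]
(a) Assume Conditions 1 and 2, $p\le n$, $\Pr(4G\rho\le n)\to1$ and $G=O_P(n^{1/4}p^{1/2})$. Then $\EP\|\mu-\mu_0\|_\infty=O_P(r_n)$. If $t_n/r_n\to\infty$ and $\min_{j\in\mathcal A}|\mu_{0,j}|>2t_n$, selection at the threshold $t_n$ is consistent.

(b) Let $4<k\le\infty$, $p\to\infty$ and $p\le n/4$. There are laws of $z_1$ satisfying Conditions 1 and 2, with $\Pr(d=p)\to1$, and numbers $b_n\asymp(p/n)^{1-1/k}$ with the following property. For any $\mu_0$, the posterior law of $(\mu_1-\mu_{0,1})/b_n$ under the flat prior converges in probability to the point mass at $1$. If $k=\infty$ and $p/n^{1/2}\to\infty$, the eigenvalues of $\Sigma$ can also be kept in $[1/6,1/4]$.
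\end{theorem}

In part (b), a null coordinate appears at $b_n$, while a coordinate equal to $-b_n$ appears at $o(b_n)$. No threshold classifies both correctly, so the second term of $r_n$ cannot be reduced. The first term is the minimax rate in the supremum norm for Gaussian means. For example, with bounded data and $p=n^{0.4}$, the required signal drops from more than $n^{-0.3}$ to any order above $(\log n/n)^{1/2}$.

\begin{theorem}[BEL LASSO and BEL SCAD]\label{thm:lasso}
Assume Condition 1. Let $k$ be as in Condition 2 if that condition is assumed, and let $k=2$ otherwise. Under the prior (\ref{eq:prior}) with $\gamma p=o(n^{1-1/k})$, the posterior contracts at the rate $(1+\gamma n^{-1/2})(p/n)^{1/2}$. If also $k>4$, $p\le n$ and $\gamma=O(n^{1/4})$, the conclusions of Theorem \ref{thm:select}(a) hold.
\end{theorem}

There is no restriction here on the number of non-zero elements. We next consider arbitrary priors, which may have atoms. This is the setting of Theorem 3.1 of Cheng and Zhao (2022). Fix a sequence $\eta_n\ge(p/n)^{1/2}$.
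\begin{description}
\item[Condition 3] There are $L>0$ and $T_n>0$ such that $T_n\eta_n\to0$ and $E\min\{(v^Tz_1)^2,T_n^2\}\ge L$ for all unit vectors $v$.
\end{description}
This condition implies $\eta_n\to0$. Conversely, suppose that $\eta_n\to0$ and the eigenvalues of $\Sigma$ are bounded away from zero. By truncation, Condition 3 then holds if $\sup_{\|v\|=1}E|v^Tz_1|^{a}$ is bounded for some $a>2$. It also holds under Condition 2 with finite $k$ if $p^{k/2}\eta_n^{k-2}\to0$.

\begin{theorem}[Arbitrary priors]\label{thm:general}
(a) Assume Conditions 1 and 3, and let the prior be a probability measure with
\begin{equation}\label{eq:mass}
\Pi(\|\theta-\theta_0\|\le\eta_n)\ge\exp(-n\eta_n^2),
\end{equation}
where $\theta=\mu$. Then the posterior contracts at the rate $\eta_n+\rho\eta_n^2$. If also Condition 2 holds and $n\eta_n^2\ge p\log n$, then $\Pi\{\|\mu-\mu_0\|>A(\eta_n+\rho\eta_n^2)\mid\text{data}\}\to0$ almost surely for some constant $A$.

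(b) Let $x_i\sim\mathcal N(0,I_p)$, $\eta_n\to0$, $n\eta_n^2\ge2p\log n$ and $p^{1/2}\eta_n\to\infty$. There are priors satisfying (\ref{eq:mass}) for which $\Pi(\|\mu-\mu_0\|\ge p^{1/2}\eta_n^2/8\mid\text{data})\to1$ in probability.
\end{theorem}

Part (a) gives the rate $e_n$ whenever $\eta_n\asymp e_n$ and $\rho e_n=O_P(1)$, and it allows $\delta=0$. For Gaussian data $\rho=O_P\{(p+\log n)^{1/2}\}$, so the two parts match when $p\ge\log n$. In particular, take $\eta_n^2=2p\log n/n\to0$. Then the posterior is consistent for all priors satisfying (\ref{eq:mass}) if and only if $p^{3/2}\log n=o(n)$.

The condition $\rho e_n=O_P(1)$ plays the role of (\ref{eq:CZ}). It does not follow from (\ref{eq:CZ}) and the $k\ge3$ moments printed in Cheng and Zhao (2022), and their statement does need a stronger tail assumption. To see this, take $p=1$, $k=3$, $\delta=2/5$ and $\Pr(x_1>t)=t^{-4}$ for $t\ge1$. Then (\ref{eq:CZ}) holds and $ne_n^2=n^{0.8}$. Their prior condition allows mass $\exp(-n^{0.78})$ at $\mu_0$ and the rest at $\mu_0+1$. With probability tending to $1$, $\mu_0+1=\tau\max_ix_i+(1-\tau)\bar x$ with $0<\tau=O_P(n^{-1/4})$. Hence $R(\mu_0+1)\ge(1-\tau)^n=\exp\{-O_P(n^{3/4})\}$, and the posterior concentrates at $\mu_0+1$.

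\subsection{Results for $\beta$ in the linear regression model}

Conditions 1 and 3 now refer to $z_i=x_i\epsilon_i$. We add a condition on the design.
\begin{description}
\item[Condition 4] $E(v^Tx_1)^2\ge L>0$ and $E(v^Tx_1)^4\le U<\infty$ for all unit vectors $v$.
\end{description}
This condition concerns all directions, so it is stronger than a bound on the fourth moments of the coordinates. It holds if $x_1$ is a well-conditioned linear image of independent standardized variables with bounded fourth moments. Suppose the errors are independent of the covariates and have a fixed centered law with finite positive variance. Then Condition 4 implies Conditions 1 and 3, with other constants, for any $\eta_n\to0$.

\begin{theorem}[Posterior consistency]\label{thm:reg}
Assume Conditions 1, 3 and 4, and let the prior be a probability measure satisfying (\ref{eq:mass}) with $\theta=\beta$. Then the posterior contracts at the rate $\eta_n+\min(M\eta_n,\rho\eta_n^2)$.
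\end{theorem}

With bounded errors the rate is $\eta_n$ throughout $p=o(n)$, so the failure in Theorem \ref{thm:general}(b) does not occur. For the priors (\ref{eq:prior}), a volume bound avoids the factor $\log n$ that (\ref{eq:mass}) would put into $\eta_n^2$. It also handles the flat tails of the SCAD prior.

\begin{theorem}[BEL LASSO and BEL SCAD]\label{thm:reglasso}
Assume Conditions 1, 3 and 4 with $\eta_n=(p/n)^{1/2}$, and let $p\log(2+M)=o_P(n)$. Use the prior (\ref{eq:prior}) with $\gamma=O(n^{1/2})$ and $\gamma\|\beta_0\|_1=O(p)$. Then the posterior contracts at the rate
\[
(p/n)^{1/2}\,m_n\log m_n,\qquad m_n=2+\min\{M,\rho(p/n)^{1/2}\}.
\]
\end{theorem}

This is the minimax rate if the errors are bounded or $\rho^2p=O_P(n)$. For sub-Gaussian errors it is at most of order $(p\log n/n)^{1/2}\log\log n$. In either regression theorem, selection at the threshold $t_n$ is consistent if the rate is $o_P(t_n)$ and $\min_{j\in\mathcal A}|\beta_{0,j}|>2t_n$, because $\|\cdot\|_\infty\le\|\cdot\|$.

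\section{Discussion}

We have shown that the restriction $p=o(n^{1/2})$ is not intrinsic to estimation and selection with BEL. For a mean vector, the behaviour in larger dimensions depends on the prior. The EL can move far from $\bar x$ at little cost by putting a large weight on one observation, and a prior mass condition does not prevent this. A prior with $4G\rho\le n$ does, because each weight then remains of order $1/n$ under the posterior.

Our results are for non-random $\gamma$ and, apart from Theorem \ref{thm:general}(a), the limits are in probability. The Euclidean rates are minimax over unrestricted parameters and do not adapt to sparsity. For regression, we do not have a counterpart of the supremum norm bound in Theorem \ref{thm:select}, and we do not know whether the factor $m_n\log m_n$ is necessary.

\section*{SUPPLEMENTARY MATERIAL}

Throughout, $C$ denotes a constant that depends only on the constants in the conditions. Where $R>0$, let $w_i$ be the maximizing weights and put $\omega_i=nw_i-1$.

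We use the inequality of Fuk (1973); see also Rio (2017). If $2<k<\infty$ and martingale differences $d_i$ satisfy $E(|d_i|^k\mid\mathcal F_{i-1})\le s^k$, then
\begin{equation}\label{eq:fuk}
\Pr\Big(\Big|\sum_{i=1}^nd_i\Big|>t\Big)\le C_kns^kt^{-k}+2\exp\{-t^2/(C_kns^2)\}.
\end{equation}

\subsection*{S.1\quad Two bounds on the sample}

\begin{lemma}\label{lem:Z}
Let $g_1,\dots,g_n$ be i.i.d.\ vectors, let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$, and put
\[
Z=\sup_{\|v\|\le1}\sum_i\{\varphi(v^Tg_i)-E\varphi(v^Tg_i)\}\ge0 .
\]
Then $E(Z)\le2(nE\|g_1\|^2)^{1/2}$. If $E\|g_1\|^k\le s^k$ with $4<k<\infty$, then $\Pr\{Z>C_ks(n\log n)^{1/2}\}\le C_kn^{1-k/2}$.
\end{lemma}

\begin{proof}
Let $\varepsilon_i$ be independent random signs. Symmetrization and the one-sided contraction inequality (Ledoux and Talagrand, 1991, Section 4.2) give $E(Z)\le2E\sup_v\sum_i\varepsilon_i\varphi(v^Tg_i)\le2E\|\sum_i\varepsilon_ig_i\|$. This proves the first claim. The Doob martingale differences of $Z$ are bounded in absolute value by $\|g_i\|+E\|g_1\|$, so (\ref{eq:fuk}) gives the second.
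\end{proof}

The next lemma uses a truncation argument of the kind common in robust mean estimation (Lugosi and Mendelson, 2021).

\begin{lemma}\label{lem:Gamma}
Under Condition 1, for each $m>0$ we have $\Gamma(m)\le(Unm)^{1/2}+Z$, where $Z$ has the form in Lemma \ref{lem:Z} with $g_i=z_i$. In particular, $E(\Lambda)\le3U^{1/2}$. Moreover, for every sample and every $b\in\mathbb R^n$,
\begin{equation}\label{eq:hom}
\Big\|\sum_ib_iz_i\Big\|^2\le n\Lambda^2\max(p\|b\|_\infty^2,\|b\|^2).
\end{equation}
\end{lemma}

\begin{proof}
Put $T=(Un/m)^{1/2}$ and $\varphi(s)=\max_{|b|\le1}(bs-Tb^2/2)$. This function is $1$-Lipschitz, and $0\le\varphi(s)\le s^2/(2T)$. For $b$ as in the definition of $\Gamma(m)$ and $\|v\|\le1$,
\[
\sum_ib_iv^Tz_i\le Tm/2+\sum_i\varphi(v^Tz_i)\le Tm/2+nU/(2T)+Z .
\]
This is the first claim. The second follows from $E\|z_1\|^2\le Up$, and (\ref{eq:hom}) follows by rescaling $b$.
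\end{proof}

\subsection*{S.2\quad An exact identity for the posterior}

Consider the mean vector, and let $N=n+d+1$. Gradients are taken within the affine hull of the data. Define
\[
D_if(\mu)=(x_i-\mu)^T\nabla f(\mu),\qquad \xi_i=D_i\log\pi .
\]
The function $\xi_i$ exists almost everywhere on $\mathcal C$, and $|\xi_i|\le2G\rho$.

\begin{lemma}\label{lem:stein}
The weights are smooth on $\mathcal C$. There are functions $h_i:\mathcal C\to[0,1]$ with $\sum_ih_i=d+1$ and $D_iw_i=h_i-w_i$. For every smooth $f$ on $\mathcal C$ such that $f$ and $D_if$ are bounded,
\begin{equation}\label{eq:stein}
N\,\EP(w_if)=\EP\{(1+h_i)f\}+\EP\{w_i(D_if+\xi_if)\}.
\end{equation}
\end{lemma}

\begin{proof}
If $d=0$, take $h_i=w_i=1/n$. Otherwise choose affine coordinates in which $\mathcal C$ is open in $\mathbb R^d$; this does not change $D_i$. Put $a_i=(1,x_i^T)^T$ and $m=(1,\mu^T)^T$. The Lagrange conditions, which are necessary and sufficient, read
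\[
w_i=1/(\vartheta^Ta_i)>0,\qquad\sum_iw_ia_i=m .
\]
The map $\vartheta\mapsto\sum_ia_i/(\vartheta^Ta_i)$ has derivative $-H$, where $H=\sum_iw_i^2a_ia_i^T$ is positive definite. By the inverse function theorem, $\vartheta$ is smooth in $\mu$.

Define $h_i=w_i^2a_i^TH^{-1}a_i$. These are the diagonal entries of an orthogonal projection of rank $d+1$, so they lie in $[0,1]$ and sum to $d+1$. Since $H\vartheta=m$ and $D_im=a_i-m$, we have $D_i\vartheta=\vartheta-H^{-1}a_i$. Therefore
\[
D_iw_l=w_l^2a_l^TH^{-1}a_i-w_l,\qquad
D_i\log R=\sum_l\frac{D_iw_l}{w_l}=m^TH^{-1}a_i-n=\frac1{w_i}-n .
\]
In particular $D_iw_i=h_i-w_i$. As $\operatorname{div}(x_i-\mu)=-d$, it follows that
\[
\operatorname{div}\{f\pi Rw_i(x_i-\mu)\}=\pi R\{(1+h_i-Nw_i)f+w_i(D_if+\xi_if)\}
\]
almost everywhere. It remains to show that this divergence integrates to zero.

Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $t>0$, the set $\{R\ge t\}$ is a compact subset of $\mathcal C$, being the image of a compact set of positive weights. Multiplying the vector field by $\chi(R/t)$ thus gives a Lipschitz field with compact support, whose divergence integrates to zero. The extra term in that divergence is $f\pi R\,\chi'(R/t)(R/t)(1-nw_i)$. It is bounded uniformly in $t$ and tends to zero pointwise as $t\to0$. Dominated convergence gives (\ref{eq:stein}).
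\end{proof}

Taking $f=1$ and a flat prior proves (\ref{eq:postmean}).

\begin{lemma}\label{lem:weights}
If $4G\rho\le n$, then $\EP(nw_i)^q\le2^q(q+1)!$ for all $i$ and all integers $q\ge1$. Moreover, with $Y^2=\EP\|\omega\|^2$ and $\Delta^2=\EP\|\mu-\bar x\|^2$,
\[
Y^2\le36p+4G\Delta .
\]
\end{lemma}

\begin{proof}
Taking $f=w_i^{q-1}$ in (\ref{eq:stein}) gives
\begin{equation}\label{eq:rec}
(N+q-1)\EP(w_i^q)=\EP\{(1+qh_i)w_i^{q-1}\}+\EP(w_i^q\xi_i).
\end{equation}
Since $|\xi_i|\le n/2$, we get $\EP(nw_i)^q\le2(q+1)\EP(nw_i)^{q-1}$, which proves the first claim.

Next, $\sum_i\omega_i=0$, $\sum_i(1+\omega_i)\xi_i=0$ and $\sum_i\omega_i\xi_i=n(\mu-\bar x)^T\nabla\log\pi$. Hence
\[
n\sum_iw_i^2=1+\frac{\|\omega\|^2}n,\qquad
n\sum_iw_i^2\xi_i=\frac1n\sum_i\omega_i^2\xi_i+(\mu-\bar x)^T\nabla\log\pi .
\]
Sum (\ref{eq:rec}) over $i$ with $q=2$ and multiply by $n$. The result is
\[
\frac{N+1}nY^2=d+2\EP\sum_ih_i\omega_i+\frac1n\EP\sum_i\omega_i^2\xi_i+\EP\{(\mu-\bar x)^T\nabla\log\pi\}.
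\]
Because $\sum_ih_i^2\le d+1$, the second term on the right is at most $2(d+1)^{1/2}Y\le Y^2/4+4(d+1)$. The third is at most $Y^2/2$ and the fourth is at most $G\Delta$. Thus $Y^2/4\le5d+4+G\Delta\le9p+G\Delta$.
\end{proof}

\subsection*{S.3\quad Proofs of Theorems \ref{thm:mean}--\ref{thm:lasso}}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
We have $n(\mu-\bar x)=\sum_i\omega_iz_i$. Under Condition 1 alone, the sample covariance matrix may have a large norm. We avoid it by the argument for the $\pi/2$ form of Grothendieck's inequality (Nesterov, 1998).

Let $\sigma_i^2=\EP(\omega_i^2)$. By Lemma \ref{lem:weights}, $\sigma_i^2\le25$ and $\sum_i\sigma_i^2\le36p+4G\Delta$. Discard the indices with $\sigma_i=0$, and put $Q_{il}=\EP(\omega_i\omega_l)/(\sigma_i\sigma_l)$. The signs $s_i$ of an $\mathcal N(0,Q)$ vector satisfy $E_s(s_is_l)=(2/\pi)\arcsin Q_{il}$. The power series of $\arcsin$ has non-negative coefficients, so the matrix $(\arcsin Q_{il}-Q_{il})$ is positive semidefinite by the Schur product theorem. Together with (\ref{eq:hom}), this gives
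\[
n^2\Delta^2=\sum_{i,l}Q_{il}\sigma_i\sigma_lz_i^Tz_l
\le\frac\pi2E_s\Big\|\sum_is_i\sigma_iz_i\Big\|^2
\le\frac\pi2n\Lambda^2(36p+4G\Delta).
\]
Solving for $\Delta$ yields $\Delta\le(18\pi)^{1/2}\Lambda(p/n)^{1/2}+2\pi\Lambda^2G/n$, which implies (\ref{eq:main}). The other claims follow from Lemma \ref{lem:Gamma}, the bound $E\|\bar z\|\le(Up/n)^{1/2}$ and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}(a)]
Work on the event $4G\rho\le n$. Put $u=\mu-\mu_0=\sum_iw_iz_i$ and $\kappa=\{n\log(2p)\}^{1/2}$. We use the standard smooth maximum
\[
\Phi(u)=\kappa^{-1}\log\sum_j(e^{\kappa u_j}+e^{-\kappa u_j}).
\]
It satisfies $\|\nabla\Phi\|_1\le1$ and $0\preceq\nabla^2\Phi\preceq\kappa\operatorname{diag}(\nu)$ for a probability vector $\nu=\nu(u)$. By convexity,
\[
u^T\nabla\Phi(u)\ge\Phi(u)-\Phi(0)\ge\|u\|_\infty-\log(2p)/\kappa .
\]
Let $S_w=\sum_iw_iz_iz_i^T-uu^T\succeq0$. Apply (\ref{eq:stein}) with $f=z_i^T\nabla\Phi(u)$, where $\nabla\Phi$ is the gradient in $\mathbb R^p$, and sum over $i$:
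\begin{equation}\label{eq:sup}
N\EP(u^T\nabla\Phi)=\EP\Big\{\sum_i(1+h_i)z_i^T\nabla\Phi+\operatorname{tr}(S_w\nabla^2\Phi)+\nabla\Phi^TS_w\nabla\log\pi\Big\}.
\end{equation}
It suffices to show that each of the three terms on the right is $O_P(nr_n)$.

\emph{First term.} Put $T=K(n/p)^{1/k}$. The properties of $h_i$ give
\[
\Big|\sum_i(1+h_i)z_{ij}\Big|\le\Big|\sum_iz_{ij}\Big|+(p+1)T+\sum_i(|z_{ij}|-T)_+ .
\]
Here $E(|z_{ij}|-T)_+\le K(p/n)^{1-1/k}$ and $(p+1)T\le2Kn(p/n)^{1-1/k}$. Apply (\ref{eq:fuk}) with exponent $4$ and a union bound over $j\le p\le n$. Both sums on the right then differ from their means by $O_P(\kappa)$, uniformly in $j$. So the first term is $O_P(nr_n)$.

\emph{Second term.} Let $s=\min(k,8)/4>1$, fix an integer $q\ge2s/(s-1)$, and set
\[
B=\max_j\Big(\frac1n\sum_i|z_{ij}|^{2s}\Big)^{1/(2s)},\qquad W=\Big\{\frac1n\sum_i(nw_i)^q\Big\}^{1/q}\ge1 .
\]
Chebyshev's inequality and a union bound give $B=O_P(1)$, and Lemma \ref{lem:weights} gives $\EP(W^2)\le C$. By H\"older's inequality,
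\begin{equation}\label{eq:holder}
u_j^2\le\sum_iw_iz_{ij}^2\le WB^2,\qquad n\sum_iw_i^2z_{ij}^2\le W^2B^2,\qquad n\sum_iw_i^2\le W^2 .
\end{equation}
Thus $\operatorname{tr}(S_w\nabla^2\Phi)\le\kappa WB^2$, and the second term is $O_P(\kappa)$.

\emph{Third term.} Let $S=n^{-1}\sum_iz_iz_i^T$. By the Cauchy--Schwarz inequality and (\ref{eq:holder}),
\[
|(S_w\nabla\log\pi)_j|=\Big|\sum_iw_i(z_{ij}-u_j)z_i^T\nabla\log\pi\Big|\le2W^2BG\|S\|^{1/2}.
\]
The squared Frobenius norm of $S-\Sigma$ has mean at most $K^4p^2/n$, so $\|S\|=O_P(1+pn^{-1/2})$. The third term is therefore $O_P(n^{1/4}p^{1/2}+p)=O_P(n^{1/2}+p)=O_P(nr_n)$.

This proves $\EP\|u\|_\infty=O_P(r_n)$. The selected set equals $\mathcal A$ whenever $\|u\|_\infty\le t_n$, so Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}(b)]
Under the flat prior, the posterior is translation equivariant, so one value of $\mu_0$ suffices. Take $q=2p/n$ for the first claim and $q=1/2$ for the last. Put $T=q^{-1/k}$ and $x_i=\zeta_i(T,V_i^T)^T$, where $\zeta_i$ is Bernoulli$(q)$ and $V_i$ is independent and uniform on $[-1,1]^{p-1}$. Then $\Sigma=\operatorname{diag}\{T^2q(1-q),q/3,\dots,q/3\}$, and Conditions 1 and 2 hold with $U=1$ and $K=2$.

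With probability tending to $1$, $n_1=\sum_i\zeta_i$ satisfies $p\le n_1<n$, and then $d=p$ almost surely. Write $\mu=s(T,\nu^T)^T$, so that $s$ is the total weight of the non-zero observations. The EL is proportional to $s^{n_1}(1-s)^{n-n_1}R_1(\nu)$, where $R_1$ is the EL ratio of $\{V_i:\zeta_i=1\}$. Also $d\mu=Ts^{p-1}\,ds\,d\nu$. Hence the posterior law of $s$ is exactly Beta$(n_1+p,\,n-n_1+1)$.

The mean of this law is $(n_1+p)/(n+p+1)$, and its variance is $O_P(q/n)$. Since $n_1-nq=O_P\{(nq)^{1/2}\}$,
\[
\EP(\mu_1-\mu_{0,1}-b_n)^2=O_P(T^2q/n),\qquad b_n=T\,\frac{p-q(p+1)}{n+p+1}\asymp(p/n)^{1-1/k}.
\]
In both cases $nq=o(p^2)$, so $T^2q/n=o(b_n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lasso}]
The $L^k$ norm of $\|z_1\|$ is at most $Cp^{1/2}$, so $\rho=O_P(p^{1/2}n^{1/k})$. Since $G\le\gamma p^{1/2}$, we have $G\rho=o_P(n)$. Now apply Theorems \ref{thm:mean} and \ref{thm:select}(a).
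\end{proof}

\subsection*{S.4\quad Proof of Theorem \ref{thm:general}}

As in Ghosal et al.\ (2000), we first bound the normalizing constant from below. Let $\psi(s)=s-\log(1+s)$. The ratio $\psi(s)/s^2$ is decreasing, $\psi$ is convex, and $\psi(1)>1/4$. Hence
\begin{equation}\label{eq:psi}
\psi(s)\ge\min(s^2,|s|)/4,\qquad s>-1 .
\end{equation}

\begin{lemma}\label{lem:evidence}
Assume Conditions 1 and 3, and also Condition 4 for regression. Let $\mathcal B=\{\|\theta-\theta_0\|\le\eta_n\}$, and let $\Pi$ be a non-random measure with $0<\Pi(\mathcal B)<\infty$. For each sufficiently large constant $A$ and all large $n$,
\[
\int_{\mathcal B}R\,d\Pi\ge\tfrac12\Pi(\mathcal B)\exp(-A^2Ln\eta_n^2/8)
\]
except on an event of probability at most $C/A$. For the mean vector, under Condition 2 with finite $k$ and $n\eta_n^2\ge p\log n$, this probability is at most $Cn^{1-k/2}$.
\end{lemma}

\begin{proof}
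Fix $\theta\in\mathcal B$ and write $g_i=g_i(\theta)$. In both models $E\{v^T(g_1-z_1)\}^2\le C\eta_n^2$ for unit vectors $v$. So for large $n$, uniformly in $\theta$ and $v$,
\[
\|Eg_1\|\le C\eta_n,\qquad E\|g_1\|^2\le Cp,\qquad E\min\{(v^Tg_1)^2,T_n^2\}\ge L/2 .
\]
Put $r=A\eta_n$, so that $rT_n\le1$ for large $n$. Define $Z$ as in Lemma \ref{lem:Z}, with the $1$-Lipschitz function $\varphi(s)=\{rs-\min(r^2s^2,1)/4\}/(2r)$. Let $F(\lambda)=\sum_i\log(1+\lambda^Tg_i)$, with $F=-\infty$ outside its domain. By (\ref{eq:psi}), $F(rv)\le2r\sum_i\varphi(v^Tg_i)$. Therefore
\[
F(rv)\le r(Cn\eta_n+2Z)-\tfrac18nLr^2\,I(\|v\|=1),\qquad\|v\|\le1 .
\]
Take $A\ge16C/L$ and suppose that $Z<nLr/32$. Then $F<nLr^2/8$ on the ball $\|\lambda\|\le r$, and $F<0=F(0)$ on its boundary. So $F$ has a stationary point $\lambda$ inside the ball. The weights $\{n(1+\lambda^Tg_i)\}^{-1}$ are feasible, which gives $\ell(\theta)\le F(\lambda)<nLr^2/8$.

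By Lemma \ref{lem:Z} and $(np)^{1/2}\le n\eta_n$, the event $Z\ge nLr/32$ has probability at most $C/A$. Under the additional assumptions, $E\|g_1\|^k\le Cp^{k/2}$, and the probability is at most $Cn^{1-k/2}$ for large $A$. By Fubini's theorem and Markov's inequality, the bound on $\ell$ holds on at least half of the $\Pi$-mass of $\mathcal B$, except on an event of twice this probability.
\end{proof}

Since $R=e^{-\ell}$, the lemma and (\ref{eq:mass}) give, in both models,
\begin{equation}\label{eq:elltail}
\Pi(\ell>t\mid\text{data})\le\exp\{-t+O_P(n\eta_n^2)\}.
\end{equation}
To describe the set $\{\ell\le t\}$, split $\omega_i=b_i+c_i$ with $b_i=\min(\omega_i,1)$ and $c_i=(\omega_i-1)_+$. As $\ell=\sum_i\psi(\omega_i)$, (\ref{eq:psi}) shows that on this set
\begin{equation}\label{eq:split}
\|b\|_\infty\le1,\qquad\|b\|^2\le4t,\qquad\sum_ic_i\le4t .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:general}]
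(a) By (\ref{eq:split}), $\ell(\mu)\le t$ implies
\[
\|\mu-\mu_0\|\le\|\bar z\|+\Gamma(4t)/n+4\rho t/n .
\]
Take $t=A_nn\eta_n^2$ with $A_n\to\infty$ arbitrarily slowly. By Lemma \ref{lem:Gamma}, the right side is $O_P\{A_n(\eta_n+\rho\eta_n^2)\}$. The first claim now follows from (\ref{eq:elltail}).

For the second claim, we may assume $k<\infty$. Take $t=A'n\eta_n^2$ with a large constant $A'$. By Lemmas \ref{lem:Z}, \ref{lem:Gamma} and \ref{lem:evidence}, outside an event of probability $Cn^{1-k/2}$ we have $\|\bar z\|+\Gamma(4t)/n\le C\eta_n$ and $\Pi(\ell>t\mid\text{data})\le2e^{-n\eta_n^2}\le2/n$. Since $k>4$, the Borel--Cantelli lemma applies.

(b) Put $\tau=\eta_n^2/4$. Let the prior have mass $e^{-n\eta_n^2}$ at $0$, with the rest spread uniformly over the shell $\tau p^{1/2}/2\le\|\mu\|\le2\tau p^{1/2}$. Let $\mathcal B_0=\{\|\mu\|\le(p/n)^{1/2}\}$.

The assumptions imply $p\to\infty$ and $(p/n)^{1/2}=o(\tau p^{1/2})$. So, with probability tending to $1$, the ball $\tau x_1+(1-\tau)\mathcal B_0$ lies in the shell. For large $n$, its share of the volume of the shell is at least
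\[
\{(1-\tau)/(2\tau n^{1/2})\}^p\ge n^{-p/2}\ge e^{-n\eta_n^2/4}.
\]
Mixing the weights at $\mu$ with a point mass at $x_1$ shows that
\[
R\{\tau x_1+(1-\tau)\mu\}\ge(1-\tau)^nR(\mu)\ge e^{-n\eta_n^2/2}R(\mu).
\]
By Lemma \ref{lem:evidence} with radius $(p/n)^{1/2}$, the average of $R$ over $\mathcal B_0$ is at least $e^{-O_P(p)}$. The shell therefore contributes at least $\exp\{-3n\eta_n^2/4-O_P(p)\}$ to the normalizing constant, while the atom contributes at most $\exp(-n\eta_n^2)$. Since $p=o(n\eta_n^2)$, the posterior mass of the shell tends to $1$.
\end{proof}

\subsection*{S.5\quad Proofs of Theorems \ref{thm:reg} and \ref{thm:reglasso}}

\begin{lemma}\label{lem:reg}
Assume Condition 4 and $p=o(n)$. There is a constant $\alpha>0$ such that, with probability tending to $1$, the following hold for all $t\ge p$ and all $\beta$ with $\ell(\beta)\le t$:
\begin{align}
\|\beta-\beta_0\|&\le C\big[\|\bar z\|+\Lambda(t/n)^{1/2}+\min\{M(t/n)^{1/2},\rho t/n\}\big]\quad\text{if }t\le\alpha n/32,\label{eq:near}\\
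\|\beta-\beta_0\|&\le CMe^{t/(\alpha n)}.\label{eq:far}
\end{align}
\end{lemma}

\begin{proof}
We start with the small-ball argument of Koltchinskii and Mendelson (2015). Put $c=(L/8)^{1/2}$ and $\alpha=L^2/(8U)$. The Paley--Zygmund inequality gives $\Pr(|v^Tx_1|\ge2c)\ge2\alpha$ for unit vectors $v$. Lemma \ref{lem:Z} with $\varphi(s)=-\min\{(|s|-c)_+,c\}$ then shows that
\[
\inf_{\|v\|=1}\#\{i:|v^Tx_i|\ge c\}\ge2\alpha n-O_P\{(np)^{1/2}\}.
\]
Work on the event that this infimum is at least $\alpha n$.

Let $u=\beta-\beta_0$, $s_i=x_i^Tu$ and $J=\{i:|s_i|\ge c\|u\|\}$, so that $|J|\ge\alpha n$. The estimating equation implies
\begin{equation}\label{eq:normal}
\sum_iw_is_i^2=\sum_iw_i\epsilon_is_i .
\end{equation}
Substituting $nw_i=1+b_i+c_i$ gives
\[
\sum_i(1+b_i)s_i^2=u^T\sum_i(1+b_i)z_i+\sum_ic_i(\epsilon_is_i-s_i^2).
\]
Suppose $t\le\alpha n/32$. By (\ref{eq:split}), at most $16t\le\alpha n/2$ indices have $b_i<-1/2$, so the left side is at least $\alpha c^2n\|u\|^2/4$. Also $\epsilon_is_i-s_i^2\le\min(M^2/4,\rho\|u\|)$. By (\ref{eq:hom}) and (\ref{eq:split}), the right side is at most
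\[
\|u\|\{n\|\bar z\|+2\Lambda(nt)^{1/2}\}+t\min(M^2,4\rho\|u\|).
\]
Solving for $\|u\|$ with each term of the minimum proves (\ref{eq:near}).

For (\ref{eq:far}), the Cauchy--Schwarz inequality in (\ref{eq:normal}) gives $\sum_iw_is_i^2\le M^2$. At least $\alpha n/2$ indices in $J$ have $\psi(\omega_i)\le2t/(\alpha n)$. Since $\psi(\omega_i)\ge-1-\log(nw_i)$, these indices have $nw_i\ge e^{-1-2t/(\alpha n)}$. Hence $(\alpha/2)c^2\|u\|^2e^{-1-2t/(\alpha n)}\le M^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Condition 3 gives $\eta_n\to0$, and so $p=o(n)$. Take $t=A_nn\eta_n^2$, with $A_n\to\infty$ arbitrarily slowly and $t=o(n)$. The result follows from (\ref{eq:elltail}) and (\ref{eq:near}), because $\Lambda=O_P(1)$ and $\|\bar z\|=O_P(\eta_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reglasso}]
Let $\mathcal B$ be the ball of radius $(p/n)^{1/2}$ about $\beta_0$. We have $\pi\le1$ everywhere. On $\mathcal B$, we have $-\log\pi\le\gamma(\|\beta_0\|_1+pn^{-1/2})=O(p)$. Lemma \ref{lem:evidence} thus gives $\int R\pi\ge\operatorname{vol}(\mathcal B)e^{-O_P(p)}$.

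By (\ref{eq:near}), there is a random variable $V\ge1$, with $V=O_P(1)$, such that
\begin{equation}\label{eq:level}
\ell(\beta)\le t\ \text{ implies }\ \|\beta-\beta_0\|\le Vm_n(t/p)(p/n)^{1/2},\qquad p\le t\le\alpha n/32 .
\end{equation}
Let $v(t)=\log\{\operatorname{vol}(\ell\le t)/\operatorname{vol}(\mathcal B)\}$. For $8p\log(Vm_n)\le t\le\alpha n/32$, (\ref{eq:level}) gives $v(t)\le p\log(Vm_nt/p)\le t/2$. For $t>\alpha n/32$, (\ref{eq:far}) gives
\[
v(t)\le p\log\{C(2+M)(n/p)^{1/2}\}+pt/(\alpha n).
\]
The first term is $o_P(n)$ and $p=o(n)$. So, with probability tending to $1$, $v(t)\le t/2$ for all these $t$ as well. Consequently, for $t\ge8p\log(Vm_n)$,
\[
\int_{\ell>t}R\pi\le\int_t^\infty e^{-s}\operatorname{vol}(\ell\le s)\,ds\le2e^{-t/2}\operatorname{vol}(\mathcal B).
\]
The posterior is therefore proper, and $\Pi(\ell>t\mid\text{data})\le\exp\{-t/2+O_P(p)\}$.

Finally, $p\log m_n=o_P(n)$. Take $t=A_np\log m_n$, with $A_n\to\infty$ arbitrarily slowly and $t=o_P(n)$. Then $\Pi(\ell>t\mid\text{data})\to0$ in probability, and (\ref{eq:level}) gives the stated rate.
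\end{proof}

\section*{References}
\begin{description}
\item[] Bedoui, A., and N.A. Lazar (2020). ``Bayesian Empirical Likelihood for Ridge and Lasso Regressions.'' \textit{Computational Statistics and Data Analysis} 145, 106917.
\item[] Chang, J., C.Y. Tang, and T.T. Wu (2018). ``A New Scope of Penalized Empirical Likelihood with High-dimensional Estimating Equations.'' \textit{Annals of Statistics} 46, 3185--3216.
\item[] Chang, J., C.Y. Tang, and Y. Zhu (2024). ``Bayesian Penalized Empirical Likelihood and Markov Chain Monte Carlo Sampling.'' arXiv:2412.17354.
\item[] Chen, S.X., L. Peng, and Y.L. Qin (2009). ``Effects of Data Dimension on Empirical Likelihood.'' \textit{Biometrika} 96, 711--722.
\item[] Cheng, Y., and Y. Zhao (2022). ``Empirical Likelihood Based Bayesian Variable Selection.'' arXiv:2206.05204.
\item[] Fan, J., and R. Li (2001). ``Variable Selection via Nonconcave Penalized Likelihood and its Oracle Properties.'' \textit{Journal of the American Statistical Association} 96, 1348--1360.
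\item[] Fuk, D.H. (1973). ``Some Probabilistic Inequalities for Martingales.'' \textit{Siberian Mathematical Journal} 14, 131--137.
\item[] Ghosal, S., J.K. Ghosh, and A.W. van der Vaart (2000). ``Convergence Rates of Posterior Distributions.'' \textit{Annals of Statistics} 28, 500--531.
\item[] Hjort, N.L., I.W. McKeague, and I. Van Keilegom (2009). ``Extending the Scope of Empirical Likelihood.'' \textit{Annals of Statistics} 37, 1079--1111.
\item[] Koltchinskii, V., and S. Mendelson (2015). ``Bounding the Smallest Singular Value of a Random Matrix without Concentration.'' \textit{International Mathematics Research Notices} 2015, 12991--13008.
\item[] Lahiri, S.N., and S. Mukhopadhyay (2012). ``A Penalized Empirical Likelihood Method in High Dimensions.'' \textit{Annals of Statistics} 40, 2511--2540.
\item[] Lazar, N.A. (2003). ``Bayesian Empirical Likelihood.'' \textit{Biometrika} 90, 319--326.
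\item[] Ledoux, M., and M. Talagrand (1991). \textit{Probability in Banach Spaces}. Springer.
\item[] Lee, Y.T., and S.S. Vempala (2018). ``Convergence Rate of Riemannian Hamiltonian Monte Carlo and Faster Polytope Volume Computation.'' \textit{Proceedings of the 50th ACM Symposium on Theory of Computing}, 1115--1121.
\item[] Lugosi, G., and S. Mendelson (2021). ``Robust Multivariate Mean Estimation: The Optimality of Trimmed Mean.'' \textit{Annals of Statistics} 49, 393--410.
\item[] Nesterov, Y. (1998). ``Semidefinite Relaxation and Nonconvex Quadratic Optimization.'' \textit{Optimization Methods and Software} 9, 141--160.
\item[] Owen, A.B. (1988). ``Empirical Likelihood Ratio Confidence Intervals for a Single Functional.'' \textit{Biometrika} 75, 237--249.
\item[] Owen, A.B. (1990). ``Empirical Likelihood Ratio Confidence Regions.'' \textit{Annals of Statistics} 18, 90--120.
\item[] Rio, E. (2017). ``About the Constants in the Fuk--Nagaev Inequalities.'' \textit{Electronic Communications in Probability} 22, 1--12.
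\item[] Shen, X., and L. Xu (2026). ``An Improved Dimensional Growth Rate for Empirical Likelihood.'' arXiv:2612.22418.
\item[] Tang, C.Y., and C. Leng (2010). ``Penalized High-dimensional Empirical Likelihood.'' \textit{Biometrika} 97, 905--920.
\item[] Tang, R., and Y. Yang (2022). ``Bayesian Inference for Risk Minimization via Exponentially Tilted Empirical Likelihood.'' \textit{Journal of the Royal Statistical Society, Ser.\ B} 84, 1257--1286.
\item[] Tsao, M. (2004). ``Bounds on Coverage Probabilities of the Empirical Likelihood Ratio Confidence Regions.'' \textit{Annals of Statistics} 32, 1215--1221.
\item[] Vaidya, P.M. (1996). ``A New Algorithm for Minimizing Convex Functions over Convex Sets.'' \textit{Mathematical Programming} 73, 291--341.
\item[] Wendel, J.G. (1962). ``A Problem in Geometric Probability.'' \textit{Mathematica Scandinavica} 11, 109--111.
\item[] Xi, R., Y. Li, and Y. Hu (2016). ``Bayesian Quantile Regression Based on the Empirical Likelihood with Spike and Slab Priors.'' \textit{Bayesian Analysis} 11, 821--855.
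\item[] Yang, Y., and X. He (2012). ``Bayesian Empirical Likelihood for Quantile Regression.'' \textit{Annals of Statistics} 40, 1102--1131.
\item[] Zhong, X., and M. Ghosh (2016). ``Higher-order Properties of Bayesian Empirical Likelihood.'' \textit{Electronic Journal of Statistics} 10, 3011--3044.
\end{description}

\end{document}
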